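# Confounder Selection via Blinded Forward Regression

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** Analysts often stop adding covariates to a regression once the exposure coefficient stops changing. We ask whether a set of covariates with this property in the population can be found from a sample of size $n$, with no sparsity in the outcome or exposure model. Suppose the data are jointly normal with bounded variances, and that the residual variances and covariate eigenvalues are bounded away from zero. A modification of forward regression then selects at most $d$ of the $p$ covariates so that, with high probability, no $s$ further covariates change the population coefficient by more than a constant times $\min[1,\,s\{1/d+\log(np)/n\}]$. This rate is minimax when $d,s\le n$ and $p\ge n^{1+c}$. The usual $t$ interval is exact for the selected model, although it reuses all the data except a pilot subsample. For $d=n$ and $s\log(np)=o(\sqrt n)$, this one interval asymptotically covers the coefficients of all models formed by adding up to $s$ covariates. The stability rate extends to generalized linear models with normal covariates and sub-Gaussian responses. For sub-Gaussian data with arbitrary collinearity, an exponential-time method attains the rate $s\log(np)\log^4(n)/n$.

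**KEY WORDS:** Adaptive data analysis; Change in estimate; Confounder selection; Minimax rate; Post-selection inference.

## 1. Introduction

An estimated exposure effect depends on which covariates are adjusted for. A long-standing response is to add covariates until the estimate settles down. This is the change-in-estimate strategy of epidemiology (Mickey and Greenland, 1989), and economists report coefficient stability in the same spirit (Oster, 2019). Crainiceanu et al. (2008) and Loh and Vansteelandt (2021) built confounder selection methods around it.

Wilson and Reich (2014) select confounders by seeking a small model that fits both the outcome and the exposure. They prove an oracle property for a fixed number of covariates with fixed coefficients. In their birth weight analysis, they take a plateau in the solution path as evidence that the important confounders have entered. This raises the question studied here. Can one always find an adjustment set at which the population coefficient has reached a plateau, and how flat can that plateau be made?

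Existing high-dimensional theory addresses different questions. Double selection estimates the fully adjusted coefficient when both models are sparse (Belloni et al., 2014). Later estimators need exact or approximate sparsity in only one model (Bradic et al., 2019, 2022; Liu et al., 2023). Post-selection inference needs no sparsity, but it either covers the selected model alone (Tibshirani et al., 2016) or gives each model its own widened interval (Berk et al., 2013). It does not make the coefficients of neighboring models agree.

If the distribution were known, a stable set would be easy to find. A covariate that changes the coefficient by $\delta$ must explain variance of order at least $\delta$, and this can happen only $O(1/\delta)$ times. This is the energy increment argument behind weak regularity lemmas (Frieze and Kannan, 1999) and multicalibration (Hébert-Johnson et al., 2018).

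The difficulty is statistical, because each of the $d\asymp1/\delta$ steps depends on the earlier ones. Taking a union bound over models, or a new sample at every step, leads only to $\delta\asymp\sqrt{\log(p)/n}$. That is larger than a standard error. General methods for reusing data multiply the required sample size by about $\sqrt d$ (Dwork et al., 2015; Bassily et al., 2016), which suggests $\delta\approx n^{-2/3}$. For arbitrary queries in high dimensions, that factor is unavoidable (Steinke and Ullman, 2015).

We show that for normal data with covariate eigenvalues bounded below, the search can be run at the statistical cost of a single step. The method replaces one term of the forward regression score by a pilot estimate. It attains $\delta\asymp\log(np)/n$, which is optimal for $p\ge n^{1+c}$, and it preserves the exact $t$ distribution. We then relax normality and the eigenvalue bound. We know of no earlier result that gives the optimal stability of a selected adjustment set.

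## 2. Methods

### 2.1 Modeling approach

We observe $n$ independent copies of an exposure $X$, an outcome $Y$ and covariates $U=(U_1,\dots,U_p)^\top$. All variables have mean zero and variance at most one, and their joint covariance matrix $\Sigma$ is nonsingular. The outcome and exposure models

$$Y=\beta_xX+U^\top\beta_u+\epsilon_y,\qquad X=U^\top\gamma_u+\epsilon_x$$

are defined as linear projections. Every entry of $\beta_u$ and $\gamma_u$ may be nonzero, and $p$ may exceed $n$. Write $\ell=\log(np)$.

For $T\subseteq\{1,\dots,p\}$, let $\Sigma_{ab\cdot T}$ be the covariance of variables $a$ and $b$ after their linear projections on $U_T$ are removed. The exposure coefficient adjusted for $T$ is

$$\theta(T)=\Sigma_{xy\cdot T}/\Sigma_{xx\cdot T},$$

so that $\theta(\{1,\dots,p\})=\beta_x$. The **instability** of $T$ is

$$\Delta_s(T)=\max_{|A|\le s}|\theta(T\cup A)-\theta(T)|.$$

This is the largest change that someone who knows the true distribution could produce by adding $s$ covariates.

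We control it through the **gain**, the further variance of $X$ and $Y$ explained by $A$. For $A$ disjoint from $T$, the gain is

$$G(A\mid T)=\sum_{z\in\{x,y\}}\Sigma_{zA\cdot T}\,\Sigma_{AA\cdot T}^{-1}\,\Sigma_{Az\cdot T}.\tag{1}$$

Gains lie in $[0,2]$. For disjoint sets they satisfy $G(A\cup B\mid T)=G(A\mid T)+G(B\mid T\cup A)$.

### 2.2 Blinded forward regression

Set aside $m$ observations as a pilot sample. For $Z\in\{X,Y\}$, let $c^0_{jz}$ be the pilot average of $U_jZ$. The pilot is used for nothing else.

The other $N=n-m$ observations form the main sample. Denote its columns by $\mathbf X,\mathbf Y,\mathbf U_j$, and let $\mathbf P_T$ project onto the columns in $T$. Forward regression on residual covariances scores covariate $j$ by $(\mathbf U_j^\top\mathbf Z-\mathbf U_j^\top\mathbf P_T\mathbf Z)/(N-|T|)$. We use instead

$$c_{jz}(T)=\frac{Nc^0_{jz}-\mathbf U_j^\top\mathbf P_T\mathbf Z}{N-|T|}.\tag{2}$$

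We call this score blinded. It sees the part of each main-sample cross product that $T$ explains, but not the residual part.

Given a size limit $d\ge1$, put

$$\mu=\max\big\{24\sqrt{\ell/m},\ \sqrt{2/d}\big\},\qquad t_{\max}=\min(d,\,p,\,\lfloor N/2\rfloor).\tag{3}$$

Start from $T_0=\emptyset$ and repeat the following for $t=0,1,\dots$.

1. Stop if $t=t_{\max}$, or if $|c_{jz}(T_t)|\le2\mu$ for all $j\notin T_t$ and $z\in\{x,y\}$.
2. Otherwise form $T_{t+1}$ by adding the covariate with the largest absolute score.

Call the final set $\hat T$. Regress $\mathbf Y$ on $\mathbf X$ and $\mathbf U_{\hat T}$ in the same main sample. Let $\hat\theta$ be the exposure coefficient and $\mathrm{se}$ its usual standard error.

### 2.3 Extension to generalized linear models

When the covariates are normal but $X$ or $Y$ is not, we run the same search on

$$X^*=(X+\xi_1)/\sqrt2,\qquad Y^*=(Y+\xi_2)/\sqrt2,$$

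where $\xi_1,\xi_2$ are independent standard normal draws for each observation. The constant 24 in (3) is replaced by a larger constant $C_0$. The target $\theta(T)$ is still the linear regression coefficient for the original variables.

### 2.4 Extension to general covariates

For non-normal or nearly collinear covariates, we use an $L_0$ penalty on the joint outcome and exposure fit, in the spirit of Wilson and Reich (2014). We apply it repeatedly, on new data and with a slowly increasing penalty. Let $K=\lceil\log_2n\rceil$.

We first need an estimate of (1) with little bias when $T$ is large. Take $K+1$ batches of data, with averaging operators $\mathbb P_0,\dots,\mathbb P_K$, and let $\hat\Gamma=\mathbb P_0(U_TU_T^\top)$. For a linear combination $Z$ of the variables, set $R_{-1}Z=Z$ and

$$R_rZ=R_{r-1}Z-U_T^\top\hat\Gamma^{-1}\,\mathbb P_r(U_T\,R_{r-1}Z),\qquad r=0,\dots,K.\tag{4}$$

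Write $R=R_K$, and construct an independent copy $R'$ from $K+1$ other batches. Fitting the two residuals separately follows Newey and Robins (2018).

Estimate $\Sigma_{ZZ'\cdot T}$ by averaging $(RZ\cdot R'Z'+RZ'\cdot R'Z)/2$ over one more batch. Substituting these estimates in (1) gives $\hat G(A\mid T)$, at a cost of $2K+3$ batches. Generalized inverses are used if a matrix is singular.

For selection, divide the first third of the data into batches of size $h=\lfloor n/\{3K(2K+3)\}\rfloor$. Put

$$\lambda=C_0K^2\ell/h,\qquad\lambda_i=\lambda(1+i/K),\qquad D=\lfloor4/\lambda\rfloor.$$

If $h=0$ or $\lambda>2$, return the empty set. Otherwise start from $T_0=\emptyset$. For $i=1,\dots,K$, use new batches to compute

$$A_i=\mathop{\mathrm{argmax}}_{A\cap T_{i-1}=\emptyset,\ |A|\le D-|T_{i-1}|}\big\{\hat G(A\mid T_{i-1})-\lambda_i|A|\big\},\qquad T_i=T_{i-1}\cup A_i.\tag{5}$$

Return $\tilde T=T_K$.

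For inference, construct $R$ and $R'$ for $\tilde T$ from the second third of the data, in batches of size $\lfloor n/(6K+6)\rfloor$. With sums taken over the last third, let

$$\tilde\theta=\frac{\sum RX\cdot R'Y}{\sum RX\cdot R'X},\qquad\widetilde{\mathrm{se}}^2=\frac{\sum\{RX\cdot R'(Y-\tilde\theta X)\}^2}{(\sum RX\cdot R'X)^2}.$$

## 3. Theoretical Results

The constants $\sigma^2,\kappa\in(0,1/2]$ are fixed. Proofs are in the Appendix.

ASSUMPTION 1: $E\epsilon_x^2\ge\sigma^2$, and $\mathrm{var}(Y\mid X,U)\ge\sigma^2$ almost surely.

ASSUMPTION 2: The smallest eigenvalue of $\mathrm{cov}(U)$ is at least $\kappa$.

**THEOREM 1:** *Let $(X,Y,U)$ be jointly normal and satisfy Assumptions 1 and 2. Let $12\ell\le m\le n/2$. The method of Section 2.2 selects at most $d$ covariates and has the following properties.*

*(a) Conditionally on $\hat T$, the ratio $\{\hat\theta-\theta(\hat T)\}/\mathrm{se}$ has exactly a $t$ distribution on $N-|\hat T|-1$ degrees of freedom.*

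*(b) With probability at least $1-5/n$, simultaneously for all sets $A$,*

$$|\theta(\hat T\cup A)-\theta(\hat T)|\le C|A|\Big(\frac1d+\frac\ell m\Big),\tag{6}$$

*where $C$ depends only on $\sigma$ and $\kappa$.*

Both terms in (6) are necessary.

**THEOREM 2:** *Let $1\le d,s\le n$, $p\ge2n$ and $L=\log\{p/(4ed)\}\ge6$. Consider any rule, possibly randomized, that selects a set $T$ with $|T|\le d$. There is a jointly normal distribution with independent standard covariates, satisfying Assumption 1, under which*

$$\Delta_s(T)\ge\frac1{64}\min\Big\{1,\ s\Big(\frac1d+\frac Ln\Big)\Big\}$$

*with probability at least $1/2$.*

Take $m=\lfloor n/2\rfloor$ in Theorem 1, and note that $\Delta_s\le2/\sigma$ always. For $d,s\le n$ and $p\ge n^{1+c}$ with $c>0$ fixed, the minimax instability is therefore of order

$$\min\Big\{1,\ s\Big(\frac1d+\frac{\log p}n\Big)\Big\}.$$

In particular, for all $d\lesssim n/\log p$, the sample achieves the same worst-case order as full knowledge of the distribution.

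**COROLLARY 1:** *Consider jointly normal distributions satisfying Assumptions 1 and 2, and let $a=s\ell/\sqrt n$.*

*(a) Suppose $a\to0$, and take $d=n$ and $m=\lceil n\sqrt a\rceil$. The ordinary level $1-\alpha$ $t$ interval $I$ has length $O_P(n^{-1/2})$ and satisfies*

$$\mathrm{pr}\big\{\theta(\hat T\cup A)\in I\ \text{ for all }|A|\le s\big\}\to1-\alpha,$$

*both uniformly over these distributions.*

*(b) Suppose $a\to\infty$, $p\ge n^{1+c}$ and $\alpha<1/2$. No method selecting at most $n$ covariates gives an interval with both properties.*

REMARK 1: The set $A$ may be chosen after seeing all the data. No multiplicity correction is needed, because the targets themselves agree to within $o(n^{-1/2})$.

REMARK 2: The interval covers $\beta_x$ whenever some set $S$ with $|S|\le s$ has $\theta(B)=\beta_x$ for every $B\supseteq S$; take $A=S$. The support of $\beta_u$ is such a set, since the residual of $Y-\beta_xX$ is then $\epsilon_y$. So is the support of $\gamma_u$, since the residual of $X$ is then $\epsilon_x$. Thus sparsity of either model suffices, and the analyst need not know which.

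The next two assumptions are alternatives to joint normality.

ASSUMPTION 3: $U$ is normal, and $(X,Y)$ is conditionally independent of $U$ given $k$ linear combinations of $U$. Also $E\exp(Z^2/M^2)\le2$ for $Z=X,Y$.

ASSUMPTION 4: Every nonzero linear combination $Z$ of $(X,Y,U)$ satisfies $E\exp\{Z^2/(M^2EZ^2)\}\le2$.

Assumption 3 holds with $k=2$ for normal covariates, a logistic exposure model and a normal linear or logistic outcome model. The coefficients may be dense, and the link functions need not be known.

**THEOREM 3:** *Suppose Assumptions 1, 2 and 3 hold and $m\le n/2$. Let $C_0$ be sufficiently large in terms of $k$ and $M$. The set selected in Section 2.3 has size at most $d$ and satisfies (6) with probability at least $1-C/n$, where $C$ now also depends on $k$, $M$ and $C_0$.*

**THEOREM 4:** *Suppose Assumptions 1 and 4 hold, with no condition on the eigenvalues. Let $C_0$ be sufficiently large in terms of $M$.*

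*(a) The set of Section 2.4 satisfies $|\tilde T|\le n/(K^4\ell)$. With probability at least $1-1/n$, simultaneously for all $A$,*

$$|\theta(\tilde T\cup A)-\theta(\tilde T)|\le C|A|K^4\ell/n,$$

*where $C$ depends only on $\sigma$ and $C_0$.*

*(b) If $sK^4\ell=o(\sqrt n)$, the interval $\tilde\theta\pm z_{1-\alpha/2}\,\widetilde{\mathrm{se}}$ has both properties in Corollary 1(a), with $\tilde T$ in place of $\hat T$, uniformly over these distributions.*

## 4. Computation and tuning

Each step of blinded forward regression orthogonalizes one column and computes its inner products with the others. The total cost is $O\{np(1+|\hat T|)\}$. The search does not use $\sigma$ or $\kappa$.

The constant 24 has not been optimized. Theorem 1(a) holds for any threshold fixed in advance and needs only joint normality. Part (b) also uses the variance bounds. For normal data with unknown means, one can center each subsample and reduce its degrees of freedom by one.

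The maximization in (5) is a subset search. Theorem 4 therefore shows what is statistically possible, but it does not give a fast algorithm.

## 5. Examples

The following examples are exact calculations; we report no simulations.

### 5.1 Many weak confounders

Let the covariates and $e_1,e_2$ be independent standard normal. For a set $S$ and a constant $b$ with $v=|S|b^2\le1/2$, let

$$X=b\sum_{j\in S}U_j+\sqrt{1-v}\,e_1,\qquad Y=b\sum_{j\in S}U_j+\sqrt{1-v}\,e_2.\tag{7}$$

Then $\beta_x=0$. If $T$ omits $r$ members of $S$,

$$\theta(T)=\frac{rb^2}{1-v+rb^2}.\tag{8}$$

For $v=1/2$, the derivative of (8) with respect to $rb^2$ lies between $1/2$ and $2$. Taking $S=\{1,\dots,p\}$ gives $\Delta_s(\emptyset)\le s/p$, although $\theta(\emptyset)-\beta_x=1/2$. A plateau therefore does not show that confounding has been removed. That conclusion needs a further condition, such as the one in Remark 2.

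### 5.2 Checking a given set

One might instead fix a set and estimate the changes directly. This cannot reach the accuracy of Theorem 1.

**PROPOSITION 1:** *Let $q=\lfloor p/2\rfloor\to\infty$ and $\log q\le2n$. Among normal distributions satisfying Assumptions 1 and 2, consider testing*

$$\Delta_1(\emptyset)=0\qquad\text{against}\qquad\Delta_1(\emptyset)\ge\tfrac16\sqrt{\log(q)/n}.$$

*For every test, the two worst-case error probabilities sum to at least $1-o(1)$.*

Checking a given set to tolerance $\delta$ thus takes at least of order $\log(p)/\delta^2$ observations. By Theorem 1, constructing a set that meets the tolerance takes only of order $\ell/\delta$.

## 6. Discussion

Under our assumptions, an adjustment set with a stable exposure coefficient can always be found, however dense the outcome and exposure models are. For normal data the optimal trade-off between model size, sample size and stability is attained at the cost of forward regression. Since stability can always be arranged, it protects against any short list of omitted measured covariates but says little about diffuse confounding.

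Our results concern adding covariates, since deleting a strong confounder can change the coefficient substantially. They also concern linear coefficients rather than odds ratios. We have not determined whether the factor $K^4$ in Theorem 4 can be removed, or whether its guarantee can be obtained in polynomial time.

## Appendix: Proofs

The value of $C$ may change between occurrences.

### A.1 Two lemmas

**LEMMA 1:** *Under Assumption 1, for $A$ disjoint from $T$,*

$$|\theta(T\cup A)-\theta(T)|\le2\sigma^{-3}G(A\mid T).$$

*Proof.* Let $\Lambda$ be the decrease in the residual covariance matrix of $(X,Y)$ when $A$ is added. It is positive semidefinite with trace $G(A\mid T)$, and

$$\theta(T)-\theta(T\cup A)=\{\Lambda_{xy}-\theta(T\cup A)\Lambda_{xx}\}/\Sigma_{xx\cdot T}.$$

Every set $B$ has $\Sigma_{xx\cdot B}\ge\sigma^2$, and hence $|\theta(B)|\le1/\sigma$ by the Cauchy–Schwarz inequality. The bound follows. ∎

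Let $W$ be the cross-product matrix of all $p+2$ columns of the main sample. Let $W_{\cdot T}$ be the residual cross-product matrix of the remaining columns after regression on $\mathbf U_T$. Write $\mathcal W(\nu,\Omega)$ for the law of the cross-product matrix of $\nu$ independent $N(0,\Omega)$ vectors, where $\nu$ may be smaller than the dimension.

Define $T_t$ for all $t\le t_{\max}$ by ignoring the threshold. Let $\mathcal F_t$ be generated by the pilot, the first $t$ choices, and the rows of $W$ indexed by $T_t$.

The next lemma is an adaptive form of the Bartlett decomposition. Braverman et al. (2020) used such a lemma to prove lower bounds in optimization.

**LEMMA 2:** *If the main sample is normal and independent of the pilot, then given $\mathcal F_t$,*

$$W_{\cdot T_t}\sim\mathcal W(N-t,\Sigma_{\cdot T_t}).$$

*Proof.* The case $t=0$ is immediate. Suppose the claim holds for $t$, and write $T=T_t$.

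The explained cross products $W_{aT}W_{TT}^{-1}W_{Tb}$ are $\mathcal F_t$-measurable. Hence so are the scores (2) and the next index $j$. For the same reason, revealing row $j$ of $W$ is equivalent to revealing row $j$ of $W_{\cdot T}$.

Condition on $\mathcal F_t$, and represent $W_{\cdot T}$ by a normal data matrix with $N-t$ rows. Condition also on its $j$th column, and rotate that column onto the first coordinate axis. Row $j$ of $W_{\cdot T}$ then depends only on the first row of the rotated matrix. In the other columns, the remaining $N-t-1$ rows are independent $N(0,\Sigma_{\cdot T\cup\{j\}})$ vectors, independent of the first row. Their cross-product matrix is $W_{\cdot T\cup\{j\}}$. ∎

### A.2 Proof of Theorem 1

(a) The event of stopping at step $t$ belongs to $\mathcal F_t$. By Lemma 2, $W_{\cdot\hat T}$ has law $\mathcal W(N-|\hat T|,\Sigma_{\cdot\hat T})$ given $\hat T$. Both $\hat\theta$ and $\mathrm{se}$ are functions of its $(x,y)$ block. They therefore have the same joint law as for a set fixed in advance, which gives (a).

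(b) Since $\mathbf U_j^\top\mathbf P_T\mathbf Z=W_{jz}-W_{jz\cdot T}$, for $T=T_t$ we have

$$(N-t)\{c_{jz}(T)-\Sigma_{jz\cdot T}\}=N(c^0_{jz}-\Sigma_{jz})-(W_{jz}-N\Sigma_{jz})+\{W_{jz\cdot T}-(N-t)\Sigma_{jz\cdot T}\}.\tag{9}$$

The first two terms do not depend on the search. Lemma 2 gives the conditional law of the third.

A product of two centered jointly normal variables with variances at most one has the law of $a_+\zeta_1^2-a_-\zeta_2^2$. Here the $\zeta_i$ are independent standard normal, $a_\pm\ge0$ and $a_++a_-\le1$. By Lemma 1 of Laurent and Massart (2000),

$$\mathrm{pr}\{|\chi^2_\nu-\nu|>2\sqrt{\nu x}+2x\}\le2e^{-x}.$$

A sum of $\nu$ independent copies of the product is thus within $2\sqrt{\nu x}+2x$ of its mean, except with probability $4e^{-x}$.

Apply this with $x=2\ell$ to the pilot sums, and conditionally to $W_{jz\cdot T_t}$ for $0\le t\le t_{\max}$. The total failure probability is at most $8p(t_{\max}+2)/(np)^2\le5/n$. As $12\ell\le m\le N$, the three terms in (9) are then bounded by $4N\sqrt{\ell/m}$, $4\sqrt{N\ell}$ and $4\sqrt{N\ell}$. Since $N-t\ge N/2$,

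$$|c_{jz}(T_t)-\Sigma_{jz\cdot T_t}|\le24\sqrt{\ell/m}\le\mu\qquad\text{for all }j\notin T_t,\ z,\ t.\tag{10}$$

Work on this event. A covariate with absolute score above $2\mu$ has $|\Sigma_{jz\cdot T_t}|>\mu$, so its gain exceeds $\mu^2$. If such a covariate remains after $t$ completed steps, additivity of gains gives $(t+1)\mu^2<2$. By (3), this implies $t+1<\min(d,N/2)$, and so $t<t_{\max}$.

The search therefore ends with all absolute scores at most $2\mu$. By (10), $|\Sigma_{jz\cdot\hat T}|\le3\mu$ for every $j\notin\hat T$.

We may take $A$ disjoint from $\hat T$. Assumption 2 gives $\Sigma_{AA\cdot\hat T}\succeq\kappa I$, so $G(A\mid\hat T)\le18\mu^2|A|/\kappa$. Lemma 1 and the bound $\mu^2\le576\ell/m+2/d$ give (6). ∎

### A.3 Proof of Theorem 2

We use model (7) twice.

First take $v=1/2$ and $|S|=2\max(d,s)$. Any set of size at most $d$ omits at least $s$ members of $S$. By (8), adding $s$ of them changes the coefficient by at least

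$$sb^2/2=\min(1,s/d)/8.$$

Next take $v=\min\{1/2,\,sL/(16n)\}$. Form $s$ disjoint blocks of $q=\lfloor p/s\rfloor$ covariates. Let $S$ contain one index from each block, chosen uniformly and independently. Let $P$ be the joint law of $S$ and the data.

Let $Q$ be the law under which $S$, the covariates and the pairs $(X,Y)$ are independent, with the same marginals as under $P$. The covariance matrix of $(X,Y)$ has determinant $1-v^2$, and its conditional version given $U$ and $S$ has determinant $(1-v)^2$. Hence

$$\mathrm{KL}(P\,\|\,Q)=\frac n2\log\frac{1+v}{1-v}\le2nv\le\frac{sL}8.$$

Let $H=|S\cap T|$. Under $Q$ and given $T$, it is a sum of independent indicators with total mean at most $d/q$. For $u=sq/(2d)\ge1$ we get $E_Qu^H\le e^{s/2}$. Since $sq\ge p/2$,

$$Q(H\ge s/2)\le(e/u)^{s/2}\le e^{-sL/2}.$$

Data processing gives $P(\mathcal E)\log\{1/Q(\mathcal E)\}\le\mathrm{KL}(P\,\|\,Q)+\log2$ for any event $\mathcal E$. Thus

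$$P(H\ge s/2)\le\frac14+\frac{2\log2}{sL}\le\frac12.$$

For some fixed $S$, therefore, at least half of $S$ is omitted with probability at least $1/2$. Adding the omitted members then changes (8) by at least $v/2=\min\{1/4,\,sL/(32n)\}$.

The larger of the two lower bounds is at least the stated one. ∎

### A.4 Proof of Corollary 1

(a) The choices give $m=o(n)$ and $m/\ell\to\infty$. By Theorem 1(b), $\sqrt n\,\Delta_s(\hat T)\le C\sqrt a$ with probability tending to one.

Let $\nu=N-|\hat T|\ge n/4$. By Lemma 2, given $\hat T$, the variable $\mathrm{se}^2$ has the law of

$$\frac{\mathrm{var}(Y\mid X,U_{\hat T})}{\Sigma_{xx\cdot\hat T}}\cdot\frac{\chi^2_{\nu-1}/(\nu-1)}{\chi^2_\nu},$$

with independent chi-squared variables. Both variances lie in $[\sigma^2,1]$. So $\sqrt n\,\mathrm{se}$ is uniformly bounded away from zero and infinity in probability. Hence $\Delta_s(\hat T)/\mathrm{se}\to0$ in probability, and Theorem 1(a) gives the coverage.

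(b) Let $T$ be the selected set. An interval containing all the targets has length at least $\Delta_s(T)$. Apply Theorem 2 with $d=n$ and with $\min(s,n)$ in place of $s$. Along some sequence of distributions, $\sqrt n$ times the length exceeds a diverging sequence with probability at least $1/2-\alpha-o(1)$. ∎

### A.5 Proof of Theorem 3

The claim is trivial unless $\ell/m$ is smaller than a suitable constant, so assume that it is. In particular, $N$ is large.

Let $F\sim N(0,I_k)$ be the standardized linear combinations in Assumption 3. Put $V=(F,X^*,Y^*)$ and $\Omega=\mathrm{cov}(V)$. Since $\mathrm{tr}\,\Omega\le k+2$ and $\det\Omega\ge1/4$, the eigenvalues of $\Omega$ are bounded above and away from zero.

Let $P$ be the true law. Let $Q$ leave the pilot unchanged and make the main sample of $(X^*,Y^*,U)$ normal with the same covariance. Under both laws $U=BF+E$ for a fixed matrix $B$, where $E$ is independent of $V$ and has the same normal distribution.

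Let $W_0$ be the main-sample cross-product matrix of $V$, and let $W$ be that of $(X^*,Y^*,U)$. The data matrix of $E$ is invariant under rotations of $\mathbb R^N$. Hence $W$ has the same conditional law given $W_0$ under $P$ and $Q$.

We now compare the two laws of $W_0$ on

$$\mathcal R=\{\|W_0-N\Omega\|\le C\sqrt{N\log N}\}.$$

Bernstein's inequality gives $P(\mathcal R)\ge1-1/n$ for a suitable $C$. On $\mathcal R$ we have $W_0\succeq2I$.

*Under $P$, the density of $W_0$ is at most one on $\mathcal R$.* Reveal the columns of $V$ in order. Condition also on $\mathbf X$ when revealing $\mathbf X^*$, and on $\mathbf Y$ when revealing $\mathbf Y^*$. Each column is then normal with covariance $\tau^2I$, where $\tau^2\ge1/2$.

Its inner products with the earlier columns are normal with covariance at least $I$, so their density is at most one. Given these products, its squared norm is a constant plus $\tau^2$ times a noncentral chi-squared variable. That variable has an independent $\chi^2_2$ summand, so the squared norm has density at most $1/(2\tau^2)\le1$. Averaging over the extra conditioning and multiplying these bounds proves the claim.

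*Under $Q$, the density is at least $n^{-C_1}$ on $\mathcal R$*, for some $C_1$ depending on $k$ and $M$. By Stirling's formula, the Wishart density at $N\Omega$ is of order $N^{-(k+2)(k+3)/4}$. At $N\Omega^{1/2}(I+H)\Omega^{1/2}$ it is multiplied by

$$\det(I+H)^{(N-k-3)/2}e^{-N\,\mathrm{tr}(H)/2}\ge\exp(-C-CN\|H\|^2).$$

On $\mathcal R$ we have $N\|H\|^2\le C\log N$, which proves the claim.

Thus any event $\mathcal E$ determined by the pilot and $W$ satisfies

$$P(\mathcal E)\le1/n+n^{C_1}Q(\mathcal E).$$

Take $\mathcal E$ to be the event that one of the last two terms of (9), for the starred variables, exceeds $C\sqrt{N\ell}$ in absolute value for some $j,z,t$. Lemma 2 applies under $Q$. The tail bound in Section A.2, with $x=(C_1+2)\ell$, gives $Q(\mathcal E)\le Cn^{-C_1-1}$.

Bernstein's inequality bounds all the pilot errors by $C\sqrt{\ell/m}$, except with probability $1/n$. So for large $C_0$, all scores are within $\mu$ of the starred partial covariances with probability at least $1-C/n$.

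These partial covariances are $\Sigma_{jz\cdot T}/\sqrt2$. The stopping argument of Section A.2 now gives $|\Sigma_{jz\cdot\hat T}|\le3\sqrt2\mu$, and (6) follows as before. ∎

### A.6 Proof of Theorem 4

Write $\|Z\|=(EZ^2)^{1/2}$. Under Assumption 4, Bernstein's inequality has the following form. For linear combinations $Z,Z'$ and $0<x\le h$, an average of $h$ copies of $ZZ'$ is within $C\|Z\|\|Z'\|\sqrt{x/h}$ of its mean, except with probability $2e^{-x}$.

We also use two facts about nets. The unit sphere in dimension $r$ has a $1/4$-net of size at most $9^r$. The norm of a bilinear form is at most twice its largest absolute value on such nets. See Vershynin (2018, Chapters 2 and 4) for all three statements.

**LEMMA 3:** *Fix $T$ with $|T|\le D$, where $D\ge1$, and use batches of any size $h\le n$. There are constants $c,C>0$, depending only on $M$, with the following properties.*

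*(a) Let $x\ge1$ and $D+x\le ch$. Let $Z,Z'$ have residual variance one given $U_T$. Except with probability $CKe^{-x}$, we have $\|RZ\|\le2$, $\|R'Z'\|\le2$ and*

$$|E(RZ\cdot R'Z')-\Sigma_{ZZ'\cdot T}|\le C\sqrt{(D+x)x}/h.$$

*Here norms and expectations refer to a new observation.*

*(b) If $D\ell\le ch$, then except with probability $n^{-2}$,*

$$\big|\hat G(A\mid T)^{1/2}-G(A\mid T)^{1/2}\big|\le C\sqrt{|A|\ell/h}$$

*for all $A$ disjoint from $T$ with $|A|\le D$.*

*Proof.* (a) When $\hat\Gamma$ is invertible, $R$ annihilates the span of $U_T$ and does not depend on the basis chosen for that span. We may therefore assume that $E(U_TU_T^\top)=I$ and that $Z,Z'$ are orthogonal to $U_T$.

Write $R_rZ=Z+\delta_r^\top U_T$, with $\delta_{-1}=0$. By (4),

$$\delta_r=(I-\hat\Gamma^{-1})\delta_{r-1}-\hat\Gamma^{-1}\xi_r,\qquad\xi_r=(\mathbb P_r-E)(U_T\,R_{r-1}Z).$$

Let $\eta=C\sqrt{(D+x)/h}$, which is at most $1/6$ if $c$ is small. Apply Bernstein's inequality on nets, conditionally on the earlier batches. Except with probability $CKe^{-x}$,

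$$\|I-\hat\Gamma^{-1}\|\le\tfrac12,\qquad\|\xi_r\|\le\eta(1+\|\delta_{r-1}\|)\quad\text{for all }r.$$

Then $\|\delta_r\|\le\frac34\|\delta_{r-1}\|+\frac32\eta$, so $\|\delta_r\|\le6\eta\le1$ for every $r$. The same holds for the vectors $\delta'_r$ of $R'Z'$. This proves the norm bounds.

For a fixed vector $w$,

$$w^\top\delta_K=w^\top(I-\hat\Gamma^{-1})^K\delta_0-\sum_{r=1}^Kw^\top(I-\hat\Gamma^{-1})^{K-r}\hat\Gamma^{-1}\xi_r.$$

The first term is at most $\|w\|/n$ in absolute value. Given the earlier batches, the $r$th summand is a centered average of products of two linear combinations. It is therefore at most $C2^{r-K}\|w\|\sqrt{x/h}$, except with probability $2e^{-x}$. Hence $|w^\top\delta_K|\le C\|w\|\sqrt{x/h}$.

Take $w=\delta'_K$, which is independent of $R$. Since $E(RZ\cdot R'Z')=\Sigma_{ZZ'\cdot T}+\delta_K^\top\delta'_K$, part (a) follows.

(b) The final batch adds an error of at most $C\sqrt{x/h}$, except with probability $4e^{-x}$. For nonempty $A$, apply this bound and (a) on nets of the span of the residuals of $(X,Y,U_A)$. This span has dimension $|A|+2$.

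Take $x$ to be a large multiple of $|A|\ell$, decreasing $c$ if necessary. Sum the failure probabilities over the at most $p^{|A|}$ sets of each size. Except with probability $n^{-2}$, the estimated covariance form has operator-norm error at most $e_A=C\sqrt{|A|\ell/h}\le1/2$ on every such span.

Choose coordinates with $\Sigma_{AA\cdot T}=I$. Let $B$ have columns $\Sigma_{Ax\cdot T}$ and $\Sigma_{Ay\cdot T}$, and let $\hat B$ be its estimate. Then

$$G^{1/2}=\|B\|_F\le\sqrt2,\qquad\hat G^{1/2}=\|\hat\Sigma_{AA\cdot T}^{-1/2}\hat B\|_F.$$

We have $\|\hat B-B\|_F\le\sqrt2e_A$ and $\|\hat\Sigma_{AA\cdot T}^{-1/2}-I\|\le e_A$. So the two roots differ by at most $4e_A$. ∎

*Proof of Theorem 4(a).* The size bound follows from the definition of $D$. If $h=0$ or $\lambda>2$, the stability bound follows from $G\le2$ and Lemma 1.

Otherwise, for large $C_0$, Lemma 3(b) applies conditionally at each stage. With probability at least $1-K/n^2\ge1-1/n$, at all stages,

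$$|\hat G^{1/2}-G^{1/2}|\le\omega\sqrt{\lambda|A|},\qquad\omega=\frac1{28K}.\tag{11}$$

Work on this event, and define

$$\Phi_i=\max_{A\cap T_i=\emptyset}\{G(A\mid T_i)-\lambda_i|A|\}\ge0.$$

This maximum has no size restriction. We show that $\Phi_i\le\Phi_{i-1}/2$.

Fix $i$. Let $H(A)=G(A\mid T_{i-1})-\lambda_i|A|$, let $\hat H$ be its estimate, and let $A^*$ maximize $H$. Comparison with the empty set gives $H(A^*)\ge0$ and $\hat H(A_i)\ge0$.

First, $A^*$ is feasible in (5). Indeed, (11) and $\hat H(A_i)\ge0$ give $\lambda|A_i|\le2G(A_i\mid T_{i-1})$ at every stage. Also $\lambda|A^*|\le G(A^*\mid T_{i-1})$. Adding these bounds,

$$\lambda(|T_{i-1}|+|A^*|)\le2G(T_{i-1}\cup A^*\mid\emptyset)\le4.$$

Next, the definition of $\Phi_{i-1}$ gives

$$H(A)\le\Phi_{i-1}-\lambda|A|/K,\qquad G(A\mid T_{i-1})\le\Phi_{i-1}+2\lambda|A|.$$

By (11) and the second of these bounds,

$$|\hat H(A)-H(A)|\le2\omega\sqrt{\lambda|A|\,G(A\mid T_{i-1})}+\omega^2\lambda|A|\le\omega(4\lambda|A|+\Phi_{i-1}).$$

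Combining this with the first bound shows that $\lambda|A^*|\le K\Phi_{i-1}$ and $\lambda|A_i|\le2K\Phi_{i-1}$. Since $\hat H(A_i)\ge\hat H(A^*)$,

$$H(A^*)-H(A_i)\le\omega(12K+2)\Phi_{i-1}\le\Phi_{i-1}/2.$$

For $B$ disjoint from $T_i$, additivity of gains gives

$$G(B\mid T_i)-\lambda_i|B|=H(A_i\cup B)-H(A_i)\le H(A^*)-H(A_i).$$

Hence $\Phi_i\le\Phi_{i-1}/2$.

As $\Phi_0\le2$, we obtain $\Phi_K\le2/n\le\lambda$. Thus $G(A\mid\tilde T)\le3\lambda|A|$ for all $A$ disjoint from $\tilde T$. Lemma 1 and the bound $\lambda\le CK^4\ell/n$ complete the proof. ∎

*Proof of Theorem 4(b).* Condition on the first two thirds of the data, and let $\psi=RX\cdot R'\{Y-\theta(\tilde T)X\}$. The partial covariance of $X$ and $Y-\theta(\tilde T)X$ given $U_{\tilde T}$ is zero.

Apply Lemma 3(a) with $x=\ell$ and batches of size of order $n/K$. With probability tending to one,

$$|E\psi|\le\frac{CK\sqrt{(D+\ell)\ell}}n\le\frac C{K\sqrt n}+\frac{CK\ell}n=o(n^{-1/2}),$$

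and $E(RX\cdot R'X)=\Sigma_{xx\cdot\tilde T}+o(1)$.

The variable $RX$ is a function of $(X,U)$, and the other factor of $\psi$ is $Y$ minus such a function. Assumption 1 therefore gives $E\psi^2\ge\sigma^2E(RX)^2\ge\sigma^4$. By Assumption 4 and the norm bounds in Lemma 3(a), every fixed moment of $\psi$ and of $RX\cdot R'X$ is bounded.

The Berry–Esseen theorem and Chebyshev's inequality now show that $\{\tilde\theta-\theta(\tilde T)\}/\widetilde{\mathrm{se}}$ is uniformly asymptotically standard normal. They also show that $\widetilde{\mathrm{se}}$ is of exact order $n^{-1/2}$ in probability. Part (a) gives $\Delta_s(\tilde T)=o_P(n^{-1/2})$, and the result follows. ∎

### A.7 Proof of Proposition 1

Let $F,e_1,e_2,V_1,\dots,V_p$ be independent standard normal, and put

$$U_j=(F+V_j)/\sqrt2,\qquad X=(F+e_1)/\sqrt2.$$

The contrasts $Z_j=U_{2j}-U_{2j-1}$, for $j\le q$, are independent standard normal and independent of $X$.

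Under $P_0$ let $Y=e_2$, so that $\Delta_1(\emptyset)=0$. Under $P_j$ let $Y=bZ_j+\sqrt{1-b^2}\,e_2$, where $b^2=\log(q)/(4n)\le1/2$. Then $\theta(\emptyset)=0$ and $\theta(\{2j\})=-b/3$. All these laws satisfy Assumptions 1 and 2.

Let $L_j$ be the likelihood ratio of $P_j$ to $P_0$ for the whole sample. Given $\mathbf Y$, the $L_j$ are independent with mean one under $P_0$. Also $E_0L_j^2=(1-b^2)^{-n}\le e^{2nb^2}=\sqrt q$.

The chi-squared divergence of the uniform mixture of the $P_j$ from $P_0$ is therefore at most $q^{-1/2}$. Their total variation distance tends to zero, which proves the claim. ∎

## References

Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U., and Ullman, J. (2016). Algorithmic stability for adaptive data analysis. *Proc. ACM Symp. Theory of Computing*.

Belloni, A., Chernozhukov, V., and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. *Rev. Econ. Stud.* **81**, 608–650.

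Berk, R., Brown, L., Buja, A., Zhang, K., and Zhao, L. (2013). Valid post-selection inference. *Ann. Statist.* **41**, 802–837.

Bradic, J., Chernozhukov, V., Newey, W., and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Bradic, J., Fan, J., and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. *Ann. Statist.* **50**, 615–639.

Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. (2020). The gradient complexity of linear regression. *Proc. Conf. Learning Theory*.

Crainiceanu, C. M., Dominici, F., and Parmigiani, G. (2008). Adjustment uncertainty in effect estimation. *Biometrika* **95**, 635–651.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015). Preserving statistical validity in adaptive data analysis. *Proc. ACM Symp. Theory of Computing*.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* **19**, 175–220.

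Hébert-Johnson, U., Kim, M. P., Reingold, O., and Rothblum, G. N. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. *Proc. Int. Conf. Machine Learning*.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28**, 1302–1338.

Liu, L., Wang, X., and Wang, Y. (2023). Root-n consistent semiparametric learning with high-dimensional nuisance functions under minimal sparsity. arXiv:2305.04174.

Loh, W. W. and Vansteelandt, S. (2021). Confounder selection strategies targeting stable treatment effect estimators. *Statist. Med.* **40**, 607–630.

Mickey, R. M. and Greenland, S. (1989). The impact of confounder selection criteria on effect estimation. *Am. J. Epidemiol.* **129**, 125–137.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

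Oster, E. (2019). Unobservable selection and coefficient stability: Theory and evidence. *J. Bus. Econ. Statist.* **37**, 187–204.

Steinke, T. and Ullman, J. (2015). Interactive fingerprinting codes and the hardness of preventing false discovery. *Proc. Conf. Learning Theory*.

Tibshirani, R. J., Taylor, J., Lockhart, R., and Tibshirani, R. (2016). Exact post-selection inference for sequential regression procedures. *J. Am. Statist. Assoc.* **111**, 600–620.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wilson, A. and Reich, B. J. (2014). Confounder selection via penalized credible regions. *Biometrics* **70**, 852–861.
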